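# The Price of Grace: Achievable Multi-Layer Safety Guarantees for Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graceful controller gives ground gradually: larger disturbances may push it into deeper safety layers, but never across a hard limit. This paper determines which such guarantees can be honored without knowing the size of the disturbance. For every multivariable linear plant satisfying standard regularity conditions, the answer, up to plant-dependent constants, is an integral test whose exponents are read from the plant's zeros. The test covers actuator limits, state constraints, any number of layers, and all causal nonlinear controllers. It shows that combining $L$ individually achievable layers costs, at worst, a factor of order $L^\beta$ in disturbance tolerance, with an explicit $\beta\le 1-1/n$ for a plant of order $n$. The supremum of this factor over all such plants is exactly $L$. Every strictly achievable guarantee can be enforced, from any chosen primary layer outward, by one barrier function and a smooth state feedback. For nonlinear collision avoidance with relative degree at least two and bounded disturbance coefficients, we give an explicit barrier whose required clearance is optimal for integrator chains.

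**Keywords:** graceful safety control, control barrier functions, input-to-state safety, fundamental limitations

## 1 Introduction

This paper asks which graceful safety guarantees a control system can deliver. Moon, Orosz and Fathy [1] call a controller *graceful* if it protects nested layers of safety, so that a breach of the primary layer does not become a catastrophe. A vehicle, for example, should keep a comfortable gap in ordinary traffic, may give up part of it when a neighbor swerves, and must not collide. They enforce two layers, for relative degree one or two, with a single constraint modeled on a stiffening spring. Their analysis includes neither the disturbances that cause a breach nor actuator limits, and their simulations reach accelerations of several thousand m/s². Once both are included, two questions arise. Which layered guarantees can any controller achieve? Is anything lost by using a single barrier constraint?

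Several lines of work bear on these questions. Control barrier functions [2] have been extended to input-to-state safety, where the invariant set grows with the disturbance [3,4], recently with input constraints [5]. Reciprocal terms can reject disturbances of unknown size when the input is unbounded [6]. For a *known* disturbance bound, invariant sets yield near-optimal static feedback for linear plants [7,8]. Almost disturbance decoupling [9] and constrained stabilization [10] relate what is qualitatively possible to the plant's zeros. For an *unknown* bound, one can schedule a family of linear controllers [11,12], or split the disturbance among several of them, as Yu and Ho do [13]. Dynamic programming can test a prescribed input-to-state gain in discrete time [14], and tiered guarantees also appear in discrete controller synthesis [15].

These results give sufficient conditions, single-layer optima, or implicit tests. To our knowledge, none describes the set of achievable layered guarantees explicitly. The difficulty is that layers interact. The best response to a small disturbance can spend a margin that is needed when the disturbance grows.

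The goal of this paper is to describe that set. For linear plants satisfying Assumption 1 below, we prove the following.

- Achievability is decided, up to plant-dependent constants, by an integral test (Theorem 1).
- The loss from combining $L$ layers has an explicit order for each plant (Corollary 1), and its supremum over plants is $L$ (Theorem 2).
- Above any chosen primary layer, a single barrier function achieves whatever any causal controller achieves with strict margin. It also provides finite-time recovery (Theorem 3).

Theorem 4 gives an explicit design for a class of nonlinear collision avoidance problems. Its constant is exact for integrator chains.

Section 2 states the problem, and Section 3 gives two motivating examples. Section 4 contains the linear theory, Section 5 treats collision avoidance, and Section 6 concludes.

## 2 Mathematical Background

### 2.1 Plant and controllers

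Consider the plant
$$\dot x=Ax+Bu+Ew,\qquad z=C_zx+D_zu,\qquad y=C_yx+D_yu,\tag{1}$$
with $x\in\mathbb R^n$. The *hard output* $z$ collects quantities that must never exceed their limits, such as actuator commands or the intrusion toward a wall. The *soft output* $y$ collects quantities that may degrade, such as the deviation from a desired gap or the braking effort.

The spaces of $w,z,y$ carry arbitrary norms $|\cdot|$, and $\|\cdot\|$ is the essential supremum over time. Signals are measurable and locally bounded. A *controller* is any causal map $w\mapsto u$, with the plant starting at $x(0)=0$. This includes every well-posed feedback, even one that measures $w$. Constants in $\lesssim$ and $\asymp$ depend only on the plant and the norms.

Let $C$ and $D$ be the stacked output matrices.

**Assumption 1.** The pair $(A,B)$ is stabilizable. The matrices $D$ and $\begin{bmatrix}A-sI&B\\ C&D\end{bmatrix}$ have full column rank for $\operatorname{Re}s\ge0$. No controller makes both outputs vanish for all $w$.

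The rank conditions hold if $(C,A)$ is detectable and each input appears in $z$ or $y$. The last condition only excludes a trivial case.

### 2.2 Layered specifications

**Definition 1.** A *tolerance curve* is a nondecreasing function $\Lambda:(0,\infty)\to[0,\infty)$. A controller *honors* $\Lambda$ if, for every severity $g>0$,
$$\|w\|\le\Lambda(g)\quad\Longrightarrow\quad\|z\|\le1,\quad\|y\|\le g.\tag{2}$$
The *load* $\mu(\Lambda)\in[0,\infty]$ is the infimum of all $\kappa>0$ such that some controller honors $\Lambda/\kappa$.

Thus $\Lambda$ is achievable if $\mu(\Lambda)<1$ and unachievable if $\mu(\Lambda)>1$. By scaling, $\mu(\Lambda)$ is also the infimum of all $\kappa$ such that some controller achieves
$$\|w\|\le\Lambda(g)\quad\Longrightarrow\quad\|z\|\le\kappa,\quad\|y\|\le\kappa g\qquad(g>0).\tag{3}$$
By causality, (2) and (3) also hold with all suprema taken over $[0,t]$, for any $t$.

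**Definition 2.** The *layer* $(\lambda,g_1)$ is the curve $\lambda\mathbf 1_{[g_1,\infty)}$. The *price of grace* $\pi(L)$ is the supremum of $\mu(\max_j\Lambda_j)$ over all layers $\Lambda_1,\dots,\Lambda_L$ with $\mu(\Lambda_j)\le1$.

A primary layer and a failsafe layer correspond to $L=2$.

### 2.3 Stable rational functions

Let $\mathcal S$ be the ring of proper stable real-rational functions. Put $\mathbb P=\{\operatorname{Re}s\ge0\}\cup\{\infty\}$ and $\mathbb A=i\mathbb R\cup\{\infty\}$. The order of vanishing at $\infty$ is the relative degree, and the zero function has infinite order everywhere.

We use three standard facts [16]. The ring $\mathcal S$ is a principal ideal domain. Two elements are coprime exactly when they have no common zero in $\mathbb P$. A matrix over $\mathcal S$ with full column rank throughout $\mathbb P$ can be completed to a matrix invertible over $\mathcal S$.

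For a nonzero proper real-rational $h$, let $N_h(\tau)$ be its gain on $L^\infty(0,\tau)$. This equals $|h(\infty)|$ plus the integral over $(0,\tau)$ of the modulus of the impulse response of $h-h(\infty)$. Hence:

- **(N1)** If $h$ has order $k$ at $\infty$, then $N_h(\tau)\asymp\tau^k$ for $0<\tau\le1$.
- **(N2)** If the only poles of $h$ in $\mathbb P$ are $\pm i\omega$, with multiplicity $\ell\ge0$, then $N_h(\tau)\asymp\tau^\ell$ for $\tau\ge1$.

## 3 Motivating examples

### 3.1 Example #1: a hard wall

An object at rest faces a wall that approaches at an unknown speed $w$. The clearance $H_1$ obeys $\dot H_1=H_2-w$, $\dot H_2=u$. If $|w|\le\lambda$, the acceleration $u=\lambda^2/2$ loses at most one unit of clearance.

Now take $L\ge2$ and $\lambda_j=2^j$. Require $|u|\le\lambda_j^2/2$ whenever the wall speed has not yet exceeded $\lambda_j$. Each of these $L$ requirements alone costs one unit of clearance.

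Put $\tau_1=2/\lambda_1$, $\tau_j=4/(3\lambda_j)$ for $2\le j\le L$, and $\tau_{L+1}=0$. Let the wall speed at time $\tau_1-\tau$ be $\lambda_j$ for $\tau\in(\tau_{j+1},\tau_j]$. By time $\tau_1$, every controller that meets all the requirements has lost at least
$$\sum_{j=1}^L\int_{\tau_{j+1}}^{\tau_j}\Big(\lambda_j-\tfrac12\lambda_j^2\tau\Big)d\tau=\frac{L+2}{3}.$$
An escalating disturbance therefore uses up part of the clearance at every layer.

### 3.2 Example #2: a hard actuator limit

Keep the dynamics, but make $|u|\le1$ the hard limit and let the deviation of $H_1$ degrade. With a known speed bound $\lambda$, the best peak deviation has order $\lambda^2$. Theorem 1 will show that one controller attains this order for all $\lambda$ at once.

The same dynamics can thus have a bounded or an unbounded price of grace. The next section explains the difference.

## 4 Achievable graceful safety

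### 4.1 Reduction to scalar channels

A *channel* is a scalar equation
$$az+by=cw,\qquad a,b,c\in\mathcal S,\quad a,b\text{ coprime}.\tag{4}$$
Its controllers are the causal maps $w\mapsto(z,y)$ that satisfy (4), and its load is defined as in Definition 1.

**Lemma 1.** *Under Assumption 1 there are finitely many channels $(a_i,b_i,c_i)$, with loads $\mu_i$ and not all $c_i$ zero, such that $\mu(\Lambda)\asymp\max_i\mu_i(\Lambda)$. In $\mathbb P$, the product of the nonzero $b_i$ has the zeros of the system from $u$ to $z$. The product of the nonzero $a_i$ has those of the system from $u$ to $y$. All these zeros have order at most $n$.*

*Proof.* Choose $F$ with $A_F=A+BF$ Hurwitz, and write $u=Fx+v$. Then $\zeta=(z,y)$ equals $Gv+G_ww$, with $G$ and $G_w$ over $\mathcal S$. By Assumption 1, $G$ has full column rank on $\mathbb P$. So there is a matrix $\begin{bmatrix}G^+\\R\end{bmatrix}$, invertible over $\mathcal S$, with $G^+G=I$ and $RG=0$. Controllers correspond to causal maps $w\mapsto\zeta$ satisfying
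$$R_zz+R_yy=RG_ww,\qquad R=[R_z\ \ R_y],\tag{5}$$
through $v=G^+(\zeta-G_ww)$. The last part of Assumption 1 gives $RG_w\ne0$.

Let $M_z,M_y\subset\mathcal S^l$ be the images of $R_z,R_y$. Their sum is $\mathcal S^l$. Let $\bar M$ consist of the vectors that have a nonzero scalar multiple in $M_y$. The quotient $\mathcal S^l/\bar M$ is free, and $M_z$ maps onto it. Hence $\mathcal S^l=M''\oplus\bar M$ for some $M''\subset M_z$. With $M'=M_z\cap\bar M$, we have $M_z=M''\oplus M'$ and $M'+M_y=\bar M$.

Choose $d\ne0$ with $dM'\subset M_y$. The Smith form gives a basis $f_i$ of $M_y$ with $dM'=\bigoplus d_i\mathcal Sf_i$. Write $d_i/d=a_i/b_i$ in lowest terms, and put $e_i=f_i/b_i$. Then
$$M'=\bigoplus a_i\mathcal Se_i,\qquad M_y=\bigoplus b_i\mathcal Se_i,\qquad\bar M=\bigoplus\mathcal Se_i.$$
Add a basis of $M''$, assigning $(a_i,b_i)=(1,0)$ to its elements.

In the resulting basis, $R_z$ and $\operatorname{diag}(a_i)$ have the same image. So $R_z=\operatorname{diag}(a_i)X_z$ and $R_zY_z=\operatorname{diag}(a_i)$ for some $X_z,Y_z$ over $\mathcal S$. The same holds for $R_y$ and $\operatorname{diag}(b_i)$. Write row $i$ of $RG_w$ as $c_iq_i$, where the row $q_i$ has a right inverse $q_i^+$.

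A plant controller yields a controller for channel $i$ by taking $w=q_i^+w_i$, $z_i=(X_zz)_i$ and $y_i=(X_yy)_i$. Channel controllers yield a solution of (5) by taking $w_i=q_iw$, $z=Y_z(z_i)_i$ and $y=Y_y(y_i)_i$. All these operators are causal with finite gain. After rescaling, (3) gives $\mu\asymp\max_i\mu_i$.

Finally, let $G_z$ be the $z$-block of $G$. Since $\ker R=\operatorname{im}G$,
$$\operatorname{coker}G_z\cong\mathcal S^l/M_y\cong\bigoplus\mathcal S/b_i\mathcal S.$$
So the product of the nonzero $b_i$ is the greatest common divisor of the largest nonvanishing minors of $G_z$. Each minor is a polynomial of degree at most $n$ divided by $\det(sI-A_F)$. It therefore vanishes to order at most $n$ at any point. The argument for the $a_i$ is symmetric. ∎

### 4.2 The integral test

For each channel and each $\sigma\in\mathbb P$, let $k$ be the order of $c_i$ at $\sigma$. Record numbers as follows.

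- If $b_i$ has order $r>k$ at $\sigma$, record $k/r$ when $\sigma\in\mathbb A$, and $0$ otherwise. Let $\theta_+$ be the smallest such number, or $1$ if there is none.
- If $a_i$ has order $r>k$ at $\sigma$, record $1-k/r$ when $\sigma\in\mathbb A$, and $1$ otherwise. Let $\theta_-$ be the largest such number, or $0$ if there is none.

Call a record $\theta\in(0,1)$ *cumulative* if it comes from a zero of $b_i$ at $\infty$, or from a finite zero of $a_i$. Put $p_\pm=1/(1-\theta_\pm)$ if $\theta_\pm$ is attained by a cumulative record in its list. Otherwise put $p_\pm=\infty$.

**Theorem 1.** *Under Assumption 1, every tolerance curve satisfies*
$$\mu(\Lambda)\asymp\big\|g^{-\theta_-}\Lambda(g)\big\|_{L^{p_-}((0,1),\,dg/g)}+\big\|g^{-\theta_+}\Lambda(g)\big\|_{L^{p_+}((1,\infty),\,dg/g)}.\tag{6}$$

*Proof.* Put $\lambda_j=\Lambda(2^j)$. By monotonicity, the right side of (6) is comparable to
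$$I(\Lambda)=\big\|(2^{-j\theta_-}\lambda_j)_{j\le0}\big\|_{\ell^{p_-}}+\big\|(2^{-j\theta_+}\lambda_j)_{j\ge0}\big\|_{\ell^{p_+}}.$$
Both $\mu$ and $I$ are homogeneous. By Lemma 1, two implications suffice. If every channel honors $\Lambda$, then $I\lesssim1$ (Steps 1–2). If $I\le1$, then every $\mu_i\lesssim1$ (Steps 3–5). We drop the index $i$ and ignore channels with $c=0$.

**Step 1: one layer at a time.** Apply the constant disturbance $w=\Lambda(g)$. For $\operatorname{Re}s>0$, the Laplace transforms satisfy $a\hat z+b\hat y=c\Lambda(g)/s$. Evaluating at a point where $c\neq0$ gives
$$\Lambda(g)\lesssim1+g.\tag{7}$$
At a record with $\operatorname{Re}\sigma>0$, differentiate $k$ times at $\sigma$. This gives $\Lambda(g)\lesssim1$ for a zero of $b$, and $\Lambda(g)\lesssim g$ for a zero of $a$. It also covers the cases $b=0$ and $a=0$.

Now take a record at $\sigma\in\mathbb A$ with $r$ finite. If $\sigma=\infty$, put $m=1$. Otherwise put $m=\nu_0^{-r}/(s+1)$, where $\nu_0\in\mathcal S$ has simple zeros at $\pm\sigma$ and no other zeros in $\mathbb P$. Multiplying (4) by $m$ gives
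$$\Lambda(g)N_{mc}(\tau)\le N_{ma}(\tau)+gN_{mb}(\tau).$$
For $0<\delta\le1$, use (N1) with $\tau=\delta$ if $\sigma=\infty$, and (N2) with $\tau=1/\delta$ otherwise. In both cases,
$$\Lambda(g)\delta^k\lesssim\delta^{\operatorname{ord}_\sigma a}+g\,\delta^{\operatorname{ord}_\sigma b}.$$
For a zero of $b$ and $g\ge1$, the choice $\delta=g^{-1/r}$ gives $\Lambda(g)\lesssim g^{k/r}$. For a zero of $a$ and $g\le1$, the choice $\delta=g^{1/r}$ gives $\Lambda(g)\lesssim g^{1-k/r}$. This bounds each term of $I$ whose exponent $p_\pm$ is infinite.

**Step 2: escalation.** Take a cumulative record $\theta$, so that $0<k<r$, and put $p=1/(1-\theta)$. Then $ma\in\mathcal S$, while $mb$ and $mc$ are strictly proper. Hence
$$Z=maz=mcw-mby$$
is continuous, and $\|Z\|\lesssim\|z\|$.

Work with $j\ge0$ for a zero of $b$, and with $j\le0$ for a zero of $a$. Put $\Delta_j=\lambda_j-\lambda_{j-1}$, except that $\Delta_0=\lambda_0$ in the first case. Choose horizons $\tau_j\ge0$, finitely many of them nonzero, and put $T=\max\tau_j$. Let $\varrho$ be the impulse response of $mc$. Apply
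$$w(T-\tau)=\operatorname{sign}\varrho(\tau)\sum_j\Delta_j\mathbf 1_{\{\tau\le\tau_j\}},\qquad0<\tau\le T.$$
Let $j$ be the largest index with $\tau_j\ge\tau$. Up to time $T-\tau$ we have $|w|\le\lambda_j$, and therefore $|y|\le2^j$. So $|y(T-\tau)|\le\sum_j2^j\mathbf 1_{\{\tau\le\tau_j\}}$ almost everywhere, and
$$\sum_j\big[\Delta_jN_{mc}(\tau_j)-2^jN_{mb}(\tau_j)\big]\le Z(T)\lesssim1.\tag{8}$$

For a zero of $b$ at $\infty$, take $\tau_j=\varepsilon(2^{-j}\Delta_j)^{1/(r-k)}$, with a small constant $\varepsilon$. By (7), $\tau_j\le1$. By (N1), the bracket in (8) is at least a constant times $(2^{-j\theta}\Delta_j)^p$.

For a finite zero of $a$, take $\tau_j=\varepsilon(2^{-j}\Delta_j)^{1/k}$ when this is at least $1$. By (N2), $N_{mc}(\tau_j)\asymp\tau_j^{r-k}$ and $N_{mb}(\tau_j)\asymp\tau_j^r$, so the bracket obeys the same lower bound. For the other indices take $\tau_j=0$. They satisfy $(2^{-j\theta}\Delta_j)^p\lesssim2^j$, which is summable over $j\le0$.

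Exhausting the index range by finite sets gives $\sum_j(2^{-j\theta}\Delta_j)^p\lesssim1$ in both cases. In the second case, Step 1 shows that $\lambda_j\to0$ as $j\to-\infty$. So in both cases
$$2^{-j\theta}\lambda_j=\sum_{i\le j}2^{-(j-i)\theta}\,2^{-i\theta}\Delta_i.$$
Young's convolution inequality bounds this sequence in $\ell^p$. Thus $I\lesssim1$.

**Step 3: reduction to a model equation.** Now let $I\le1$. It suffices to construct a causal solution of (4) such that
$$\|w\|\le\lambda_j\quad\Longrightarrow\quad\|z\|\lesssim1,\quad\|y\|\lesssim2^j\tag{9}$$
for every integer $j$. The ranges $j\le0$ and $j\ge0$ can be treated separately. To combine them, clip $w$ at $\pm\lambda_0$, feed the clipped signal to the first solution and the excess to the second, and add. This works because the solutions below map zero to zero.

Choose $\alpha_0,\beta_0\in\mathcal S$ with $\alpha_0a+\beta_0b=1$. Consider $j\ge0$. If $\theta_+=0$, then $(z,y)=(\alpha_0cw,\beta_0cw)$ satisfies (9). Otherwise $b\ne0$, and partial fractions give
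$$\frac cb=h_0+\sum_\sigma\nu_\sigma^{k-r}h_\sigma,\qquad\nu_\sigma=\frac{s-\sigma}{s-\sigma+1},\quad\nu_\infty=\frac1{s+1}.$$
The sum runs over the records of $b$, all of which lie on $\mathbb A$ and have $0<k<r$. The functions $h_0,h_\sigma$ are proper and stable. Complex coefficients are harmless, since we take real parts at the end.

The term $h_0$ is handled by $(z,y)=(0,h_0w)$. For the term at $\sigma$, write $b=\nu_\sigma^rb'$. If $z'+\nu_\sigma^ry'=\nu_\sigma^kh_\sigma w$, then
$$z=\alpha_0b'z',\qquad y=y'+\beta_0b'z'$$
satisfy $az+by=b\nu_\sigma^{k-r}h_\sigma w$. They inherit (9) from $(z',y')$, because $1\le2^j$.

For $j\le0$, exchange the roles of $(a,z)$ and $(b,y)$. The solution $(\alpha_0cw,\beta_0cw)$ works if $\theta_-=1$. Otherwise expand $c/a$ as above and use $2^j\le1$.

Multiplying all signals by $e^{-\sigma t}$ moves a finite $\sigma$ to $0$. After renaming and rescaling $h_\sigma w$, it remains to achieve (9) for
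$$\xi+\nu^r\eta=\nu^kw,\qquad\nu\in\{\nu_0,\nu_\infty\},\quad0<k<r,\tag{10}$$
where now $\nu_0=s/(s+1)$. Here $(\xi,\eta)=(z,y)$ for $j\ge0$, and $(\xi,\eta)=(y,z)$ for $j\le0$.

Let $\theta$ be the record in question, and put $p=1/(1-\theta)$. From $I\le1$ we have $\lambda_j\le2^{j\theta}$ throughout the range. If the record is cumulative, we also have
$$\sum_j(2^{-j\theta}\lambda_j)^p\lesssim1.\tag{11}$$
Indeed, either $\theta=\theta_\pm$ and $p=p_\pm$, or the terms decay geometrically.

**Step 4: linear solutions.** For $0<\delta\le1$, put $X=\nu/(\nu+\delta(1-\nu))$. This is $s/(s+\delta)$ if $\sigma=0$, and $1/(1+\delta s)$ if $\sigma=\infty$. Its gain is at most $2$, and
$$\nu(1-X)=\delta(1-\nu)X,\qquad\delta X/\nu=1-X+\delta X.$$
Choose polynomials with $(1-X)^rP(X)+X^rQ(X)=1$. Then $\xi=\nu^k(1-X)^rP(X)w$ and $\eta=\nu^{k-r}X^rQ(X)w$ solve (10). By the two identities,
$$\begin{aligned}\xi&=\delta^k(1-\nu)^kU_\delta w,&U_\delta&=X^k(1-X)^{r-k}P(X),\\ \eta&=\delta^{k-r}W_\delta w,&W_\delta&=X^k(1-X+\delta X)^{r-k}Q(X).\end{aligned}\tag{12}$$
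The gains of $U_\delta$ and $W_\delta$ are bounded uniformly in $\delta$.

If $\sigma=0$, then $U_\delta$ is a polynomial in $\gamma/(s+\gamma)$ with $\gamma=\delta$. If $\sigma=\infty$, then $W_\delta$ is such a polynomial with $\gamma=1/\delta$. In each case the coefficients are bounded and there is no constant term. The impulse response is therefore $\lesssim\gamma e^{-\gamma t/2}$ in modulus.

**Step 5: scheduling.** Let $j(t)$ be the least index in the range with $\operatorname{ess\,sup}_{[0,t]}|w|\le\lambda_{j(t)}$. Put $w_j=w\mathbf 1_{\{j(t)=j\}}$. Times before $w$ becomes nonzero contribute nothing. Once the running supremum exceeds every $\lambda_j$, nothing is promised and we may use $\delta=1$.

Apply (12) to $w_j$ with $\delta=\delta_j$ from the table, and add the responses $(z_j,y_j)$. Indices with $\lambda_j=0$ are skipped.

| Range | $\sigma$ | Cumulative | $\delta_j$ |
|---|---|---|---|
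| $j\ge0$ | $\infty$ | yes | $(2^{-j}\lambda_j)^{1/(r-k)}$ |
| $j\le0$ | $0$ | yes | $\min\{1,(2^j/\lambda_j)^{1/k}\}$ |
| $j\ge0$ | $0$ | no | $2^{-j/r}$ |
| $j\le0$ | $\infty$ | no | $2^{j/r}$ |

In every row, (12) and $\lambda_j\le2^{j\theta}$ give $\|y_j\|\lesssim2^j$. If $\|w\|\le\lambda_j$, then $w_i=0$ for $i>j$. Summing a geometric series gives $\|y\|\lesssim2^j$.

In the first row, $\|z_j\|\lesssim(2^{-j\theta}\lambda_j)^p$. In the second, $\|z_j\|\lesssim(2^{-j\theta}\lambda_j)^p+2^j$. So (11) gives $\|z\|\lesssim1$ in both.

In the third row $\delta_j^k\lambda_j\le1$, and in the fourth $\delta_j^{k-r}\lambda_j\le1$. In both, the relevant rate from Step 4 is $2^{-j/r}$. Put $\gamma(t)=2^{-j(t)/r}$, which is nonincreasing. Apart from the fixed filter $(1-\nu)^k$ in the third row, $\sum_j|z_j(t)|$ is at most a constant times
$$\int_0^t\gamma(t')e^{-\gamma(t')(t-t')/2}\,dt'\le\int_0^t\gamma(t')\exp\Big(-\tfrac12\int_{t'}^t\gamma\Big)dt'\le2.$$
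All the series converge boundedly, so their sums solve (10). This proves (9). ∎

**Remark.** Intuitively, the test asks whether larger disturbances call for faster or slower responses. If they call for slower ones, earlier responses fade before later ones build up, and the layers share the hard margin. If they call for faster ones, an escalating disturbance stacks the responses, and each layer needs its own part of the margin.

### 4.3 The price of grace

**Corollary 1.** *Under Assumption 1, $\pi(L)\asymp L^\beta$, where $\beta=\max\{1/p_-,1/p_+\}\le1-1/n$.*

*Proof.* The $L^p$ norm of a maximum of $L$ nonnegative functions is at most $L^{1/p}$ times the largest of their norms. So (6) gives the upper bound.

If $p_+<\infty$, take the layers $(2^{j\theta_+},2^j)$ for $1\le j\le L$. Each has $I\lesssim1$, while their maximum has $I\ge L^{1/p_+}$. If $p_-<\infty$, use $(2^{j\theta_-},2^j)$ for $-L\le j\le-1$. Scaling by a constant gives the lower bound. If both exponents are infinite, $\pi(L)\ge1$ suffices.

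Finally, a record in $(0,1)$ is a fraction with denominator at most $n$, by Lemma 1. ∎

**Remark.** A cumulative record requires $r\ge2$. Suppose that the only hard constraint is the actuator limit, $z=u$, and that the system from $u$ to $y$ has no repeated zero on the imaginary axis. Then the price is bounded. One controller is within a constant factor of the best possible at every disturbance size.

**Remark.** Take a chain of $n$ integrators, with $w$ entering the equation for $\dot x_k$, where $1\le k<n$. Its single channel is $s^nx_1-u=s^{n-k}w$, divided by $(s+1)^n$.

- For $z=x_1$ and $y=u$, we get $\theta_\pm=k/n$ and $\pi(L)\asymp L^{1-k/n}$. The bound $1-1/n$ is therefore attained.
- For $z=u$ and $y=x_1$, we get $\theta_\pm=1-k/n$ and a bounded price.

The case $n=2$, $k=1$ accounts for both examples of Section 3.

The next result has no hidden constants. Its upper bound adapts the disturbance splitting of [13].

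**Theorem 2.** *For each $L$, the supremum of $\pi(L)$ over all plants satisfying Assumption 1 equals $L$.*

*Proof.* Take layers $(\lambda_j,g_j)$ of load at most $1$. After discarding redundant layers, both sequences increase. Fix $\kappa>1$, and let $K_j$ achieve (3) for layer $j$. Replacing $K_j(w)$ by $(K_j(w)-K_j(-w))/2$, we may assume $K_j(0)=0$. Split $w$ by its running supremum as in Step 5, and put $u=\sum_jK_j(w_j)$. If $\|w\|\le\lambda_j$, then $\|z\|\le L\kappa$ and $\|y\|\le L\kappa g_j$. Hence $\pi(L)\le L$.

For the lower bound, take a small $\varepsilon>0$. Put $\lambda_j=\varepsilon^{-j}$, $g_j=\varepsilon\lambda_j^2$ and $\tau_j=\varepsilon^{2Lj}$. Consider
$$\tau_j\dot x_j=-x_j+\frac{w+u_j}{\lambda_j},\qquad z=\sum_{j=1}^Lx_j,\qquad y=(\lambda_ju_j)_{j=1}^L,$$
with the maximum norm on $y$. Assumption 1 holds. The controller with $u_i=-w$ for $i<j$ and $u_i=0$ for $i\ge j$ shows that the layer $(\lambda_j,g_j)$ has load at most $1/(1-\varepsilon)$.

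Suppose that one controller achieves (3) for all the layers. Put $T_j=\tau_j/\varepsilon$ and $T_{L+1}=0$. Apply $w(T_1-\tau)=\lambda_j$ for $\tau\in(T_{j+1},T_j]$. Then
$$x_j(T_1)=\int_0^{T_1}\frac{e^{-\tau/\tau_j}}{\tau_j}\,\frac{(w+u_j)(T_1-\tau)}{\lambda_j}\,d\tau.$$
The disturbance contributes at least $e^{-\varepsilon}-e^{-1/\varepsilon}$.

For $\tau>T_{j+1}$, causality gives $|u_j|/\lambda_j\le\kappa\varepsilon$. For $\tau\le T_{j+1}$, we have $|u_j|/\lambda_j\le\kappa\varepsilon^{3-2L}$, and the kernel has mass at most $\varepsilon^{2L-1}$ there. Consequently
$$\kappa\ge z(T_1)\ge L\big(e^{-\varepsilon}-e^{-1/\varepsilon}-2\kappa\varepsilon\big).$$
Scale the layers by $1-\varepsilon$ and let $\varepsilon\to0$. ∎

### 4.4 One barrier function suffices

The controllers above use memory and measure $w$. Neither is needed. For a single layer, static feedback is classically obtained from invariant convex sets [7,8]. We assemble such sets for all layers into one differentiable barrier. Below, $|\cdot|_*$ is the dual of the disturbance norm.

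**Theorem 3.** *Let Assumption 1 hold, and let $\mu(\Lambda)<1$. There are an open convex set $\mathcal D\ni0$ and a continuous function $V:\mathcal D\to[0,\infty)$ with $V(0)=0$. The function $V$ has compact convex sublevel sets and is $C^1$ where it is positive. For every $g_0>0$, some smooth feedback $u(x)$ on $\mathcal D$ satisfies*
$$|z|\le1,\qquad|y|\le\max\{V,g_0\},\tag{13}$$
$$\nabla V^\top(Ax+Bu)+\Lambda(V)\,|E^\top\nabla V|_*<0\quad\text{wherever }V\ge g_0.\tag{14}$$
*Take any locally Lipschitz feedback with these two properties, any $g\ge g_0$, and any $\|w\|\le\Lambda(g)$. Then the set $\{V\le g\}$ is forward invariant. Every solution starting in $\mathcal D$ exists for all time, respects the hard limit, and enters this set in finite time.*

*Proof.* **Viable sets.** Call a compact convex set $M$ *$(\lambda,\rho,\gamma)$-viable* if the following holds. For every $x\in M$ and every constant disturbance $|\bar w|\le\lambda$, some input on $[0,1]$ keeps the trajectory from $x$ in $M$, with $|z|\le\rho$ and $|y|\le\gamma$ almost everywhere.

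Such inputs are bounded, because $D$ has full column rank. By linearity and weak-* compactness, viability is preserved by Minkowski convex combinations and by Hausdorff limits.

Take a controller achieving (3) with $\kappa<1$. Let $R_g$ be the closed convex hull of the states that it reaches under $\|w\|\le\Lambda(g)$. This set is bounded, since $v=G^+(\zeta-G_ww)$ is bounded and $A_F$ is Hurwitz. It contains $0$ and grows with $g$. It is also $(\Lambda(g),\kappa,\kappa g)$-viable. At a reached state, continue the disturbance by $\bar w$. Then pass to convex combinations and limits.

**The barrier.** Choose $\varepsilon>0$ with $\kappa(1+2\varepsilon)+\varepsilon<1$. Let $\chi$ be a smooth probability density supported in $[1+\varepsilon,1+2\varepsilon]$. Define $M_g$ by its support function
$$h(g,q)=\int\Big(\max_{x\in R_{gt}}q^\top x\Big)\chi(t)\,dt.$$
Riemann sums show that $M_g$ is $(\Lambda((1+\varepsilon)g),\kappa,\kappa(1+2\varepsilon)g)$-viable. The substitution $t\mapsto t/g$ shows that $h$ and $\partial_gh\ge0$ are jointly continuous.

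Choose state coordinates in which $A_F+A_F^\top$ is negative definite. Scale them so that both output blocks of $(C+DF)q$ have norm at most $1$ on the Euclidean unit ball. Put
$$\phi(g)=\frac{\varepsilon g}{1+g},\qquad\Phi(x,g)=\operatorname{dist}(x,M_g)-\phi(g).$$
The function $\Phi$ is continuous, and strictly decreasing in $g$. Define $V(x)=\inf\{g>0:\Phi(x,g)\le0\}$, and let $\mathcal D$ be the set where $V$ is finite. For $g>0$, we have $\{V\le g\}=\{\Phi(\cdot,g)\le0\}$ and $\{V<g\}=\{\Phi(\cdot,g)<0\}$. This gives the stated continuity, convexity, compactness and openness.

Outside $M_g$, the distance equals $\max_{|q|\le1}[q^\top x-h(g,q)]$. The unique maximizer is the outward unit normal at the nearest point of $M_g$. By Danskin's theorem [17], $\Phi$ is $C^1$ there, with $\partial_g\Phi<0$. By the implicit function theorem, $V$ is $C^1$ on $\{V>0\}$, and $\nabla V$ is a positive multiple of that normal.

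**The feedback.** Fix $x\in\mathcal D$ and put $g=\max\{V(x),g_0\}$. Write $x=x_M+\phi(g)q$, where $x_M$ is the nearest point of $M_g$. Then $|q|\le1$, with equality if $V(x)\ge g_0$.

Let $\bar w$ maximize $q^\top E\bar w$ subject to $|\bar w|\le\Lambda((1+\varepsilon)g)$. Take the input that viability provides at $x_M$, and average it over $[0,\tau]$. A subsequential limit $u_M$, as $\tau\to0$, satisfies
$$q^\top(Ax_M+Bu_M+E\bar w)\le0.$$
The outputs at $(x_M,u_M)$ obey $|z|\le\kappa$ and $|y|\le\kappa(1+2\varepsilon)g$.

Hence $u=u_M+\phi(g)Fq$ satisfies (13) strictly at $x$. If $V(x)\ge g_0$, then $q^\top A_Fq<0$, so it also satisfies (14) with $\Lambda((1+\varepsilon)V)$ in place of $\Lambda(V)$. The same input therefore satisfies (13)–(14) in a neighborhood of $x$. These conditions are convex in $u$, so a smooth partition of unity gives the feedback.

**The closed loop.** Fix $g'>g\ge g_0$. On the compact set $\{g\le V\le g'\}$, the continuous function $\nabla V^\top(Ax+Bu)+\Lambda(g)|E^\top\nabla V|_*$ is negative by (14). So $V$ decreases at a uniform rate there whenever $|w|\le\Lambda(g)$. This gives invariance, global existence and finite-time entry. The hard limit holds by (13). ∎

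**Remark.** The function $(g_0-V)/(g_0+V)$ has the normalization used in [1]. It is nonnegative on the primary set and tends to $-1$ at the boundary of $\mathcal D$. Constraint (14) is affine in $u$, so it can serve as a safety filter together with (13). For finitely many layers, take $g_0$ to be the smallest severity. The single constraint then honors the whole specification whenever $\mu<1$, while no controller does so when $\mu>1$.

## 5 Application: nonlinear collision avoidance

For a one-sided constraint, the barrier can be written explicitly and the constants can be tracked exactly. Consider a smooth system
$$\dot x=f_0(x)+f_u(x)u+f_w(x)w.$$
Suppose that a smooth clearance $H(x)$ has relative degree $r\ge2$ with respect to $u$ everywhere. Put $H_i=L_{f_0}^{i-1}H$ and $\mathbf H=(H_1,\dots,H_r)$. Assume that
$$\dot H_i=H_{i+1}+d_i,\quad|d_i|\le e_i|w|\quad(i<r),\qquad\dot H_r=v.\tag{15}$$
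Here the constants $e_i\ge0$ are not all zero. The effort $v=L_{f_0}^rH+(L_{f_u}H_r)u$ is assigned through $u$.

Let $\Lambda$ be a continuous tolerance curve. Define
$$\varphi(\tau)=\sum_{i<r}\frac{e_i\tau^{i-1}}{(i-1)!},\qquad\psi(\tau)=\frac{\tau^{r-1}}{(r-1)!},\qquad\ell_g(\tau)=\sup_{g'\ge g}\big[\Lambda(g')\varphi(\tau)-g'\psi(\tau)\big].$$
Let $\ell_0\ge0$ be the corresponding supremum over all $g'>0$, and put $J=\int_0^\infty\ell_0$.

For an initial clearance $d>J$, define
$$\mathcal B(\mathbf H,g)=\inf_{T\ge0}\Big[\sum_{i=1}^r\frac{H_iT^{i-1}}{(i-1)!}-\int_0^T\ell_g\Big],\qquad V=\inf\Big\{g>0:\mathcal B(\mathbf H,g)\ge\frac{d-J}{1+g}\Big\}.$$
Minimizing a predicted clearance over time is a known way to build barriers; see, for example, [18]. Here $\ell_g$ also reserves clearance for every later escalation.

**Theorem 4.** *Consider (15) with a continuous tolerance curve $\Lambda$.*

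*(a) Let $J<d$. Then $V$ is finite and continuous on $\{H_1>0\}$, and $V(d,0,\dots,0)=0$. Suppose that $v\ge V$ whenever $V>0$, that $H_1(0)>0$, and that $\|w\|\le\Lambda(g)$. Put $\bar g=\max\{g,V(\mathbf H(0))\}$. Then, as long as the solution exists,*
$$V\le\bar g,\qquad H_1\ge\frac{d-J}{1+\bar g}>0.$$
*In particular, starting from $(d,0,\dots,0)$, the feedback $v=V$ avoids collision with $0\le v\le g$ whenever $\|w\|\le\Lambda(g)$.*

*(b) Let $J>d$, and consider the integrator chain with scalar $w$ and $d_i=-e_iw$. No causal controller starting from $(d,0,\dots,0)$ both avoids collision and keeps $v\le g$ for all $g$ and all $\|w\|\le\Lambda(g)$.*

*Proof.* (a) The ratio $\psi/\varphi$ increases from $0$ to $\infty$. Since $\ell_0$ is finite at arbitrarily small $\tau$, we have $\Lambda(g)=o(g)$ as $g\to\infty$. So for each $\tau>0$, the function $g\mapsto\ell_g(\tau)$ is continuous and nonincreasing, and tends to $-\infty$.

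Also $-g\psi\le\ell_g\le\ell_0$. For large $\tau$ we have $\ell_g\le-g\psi/2$, locally uniformly in $g>0$. Hence the infimum defining $\mathcal B$ is attained in a locally bounded range of $T$. It follows that $\mathcal B$ is continuous and nondecreasing in $g$, with $\mathcal B\le H_1$.

Moreover, $\mathcal B\to H_1$ as $g\to\infty$. For $T$ below a small $T_0$, the bracket is at least $H_1-o(1)$ as $T_0\to0$, uniformly in $g$. For $T\ge T_0$, it tends to infinity uniformly, because $\int_0^{T_0}\ell_g\to-\infty$.

Thus $V$ is finite and continuous on $\{H_1>0\}$. For $g>0$, the inequality $V\le g$ is equivalent to $\mathcal B(\mathbf H,g)\ge(d-J)/(1+g)$. At $(d,0,\dots,0)$ we have $\mathcal B\ge d-J$, so $V=0$.

Suppose that $V\le\bar g$ at time $t_1$ and $V>\bar g$ on $(t_1,t_2]$. Then $v\ge\bar g$ on that interval. Fix $T\ge0$ and put $\tau=t_2+T-t$. By (15),
$$\frac d{dt}\Big[\sum_{i=1}^r\frac{H_i(t)\tau^{i-1}}{(i-1)!}-\int_0^\tau\ell_{\bar g}\Big]\ge\bar g\psi(\tau)-\Lambda(\bar g)\varphi(\tau)+\ell_{\bar g}(\tau)\ge0.$$
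Therefore $\mathcal B(\mathbf H(t_2),\bar g)\ge\mathcal B(\mathbf H(t_1),\bar g)$, which contradicts $V>\bar g$ at $t_2$. So $V\le\bar g$ throughout, and $H_1\ge\mathcal B(\mathbf H,\bar g)$ gives the clearance bound.

(b) By monotone convergence, there are a time $T$ and finitely many severities $g_j$ with
$$\int_0^T\max_j\big[\Lambda(g_j)\varphi-g_j\psi\big]\,d\tau>d.$$
Since $\psi/\varphi$ increases, the smallest maximizing severity $\hat g(\tau)$ is nonincreasing in $\tau$. Apply $w(T-\tau)=\Lambda(\hat g(\tau))$. Causality forces $v(T-\tau)\le\hat g(\tau)$ almost everywhere. Hence
$$H_1(T)\le d-\int_0^T\big[\Lambda(\hat g)\varphi-\hat g\psi\big]\,d\tau<0.\qquad∎$$

**Remark.** As in [1], collision is avoided for all initial derivatives of the clearance. Here this holds at every relative degree $r\ge2$ and under persistent unmatched disturbances.

**Remark.** For the moving wall of Section 3.1, let $\Lambda$ be concave and $C^1$, with $\Lambda(0^+)=0$. Then $\ell_0(\tau)=\int_0^\infty(\Lambda'(g)-\tau)_+\,dg$, so the threshold clearance is
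$$J=\frac12\int_0^\infty\Lambda'(g)^2\,dg.$$
A known wall speed $\lambda$ requires an acceleration of order $\lambda^2$. With the speed unknown, a peak acceleration of order $\lambda^2(\log\lambda)^\gamma$ is achievable for all large $\lambda$ exactly when $\gamma>1$.

## 6 Conclusion

For linear plants satisfying Assumption 1, the achievable graceful safety guarantees are described, up to constants, by four exponents computed from the zeros. These exponents decide whether the layers can share a hard margin or must divide it. Whenever a guarantee is strictly achievable, one barrier constraint enforces it from any chosen primary layer outward.

The constants in Theorem 1 depend on the plant, and Theorem 3 does not provide an efficient algorithm for computing its barrier. Natural next steps are constants that depend only on the plant order, output feedback with sensor noise, and an integral test for general nonlinear plants.
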